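# The Memory Cost of Node-Private Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When training examples sit on the edges of a graph, node-private gradient descent can be built from a statistic that equals the sum of the gradients on graphs of maximum degree $D$, and that moves by at most $sD$ when a node is deleted from any graph. The algorithm of Bobocea and Smith computes such a statistic by storing all $m$ per-example gradients, each of dimension $d$, at every step. We ask whether this storage is necessary.

We prove that it is necessary when $s$ is close to 1 and each gradient is read once, in an order that the algorithm does not choose. For fixed even $D$, fixed $s<\sqrt5/2$ and sufficiently large $d$, such an algorithm needs $\Omega(md)$ bits. This holds even if it is randomized, knows the graph in advance, and may err by a small constant times $m$. For odd $D\ge3$ the same holds with a smaller threshold. Both the single pass and some bound on $s$ are needed. Two passes achieve $s=1+\varepsilon$, with probability $1-\delta$ for each pair of neighboring inputs, while storing $O((m+d)\varepsilon^{-5}\log(1/\delta))$ numbers. One pass, with edge weights fixed before training, achieves $s=\mathrm e\approx2.72$.

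## I. Introduction

Differentially private [1] gradient descent usually needs little memory beyond the model. Each per-example gradient is clipped, added to a running sum and discarded, and noise is added at the end.

This changes when each example belongs to two people, as a message does. The examples are then the edges of a graph, and *node privacy* [2], [3], [4] protects a person together with all incident edges. Suppose that gradients have norm at most 1. On graphs of maximum degree $D$, their sum has sensitivity $D$. To obtain privacy on all graphs, Bobocea and Smith [5] replace the sum by a *Lipschitz extension*: a function that agrees with it on bounded-degree graphs and has sensitivity $sD$ everywhere. The *stretch* $s$ is the factor by which the noise grows.

Their extension transforms each gradient and then solves a graph problem for each coordinate. It produces a matrix row by row and consumes it column by column, so the whole matrix is stored. In their larger experiment, which has $D=2$ and about 27,000 parameters, this takes 11 GB per step. They suggest that the overhead of their method reflects current techniques. They also ask for methods that avoid working coordinate by coordinate, or that project the graph only once.

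### A. Contributions & Results

We show that the storage is inherent for one pass and stretch near 1, and that it disappears with a second pass or a larger constant stretch. Let $m$ be the number of edges and $d$ the dimension, and put

$$t=\lfloor D/2\rfloor,\qquad s_D=\sqrt{1+(t/D)^2}.$$

Thus $s_D=\sqrt5/2\approx1.118$ for even $D$, and $s_D\ge\sqrt{10}/3$ for all $D\ge2$. In the table, the order of the edges is part of the input.

| Passes | Stretch | Memory | Reference |
|---|---|---|---|
| 1 | a constant in $(1,s_D)$ | $\Theta(md)$ bits, for fixed $D\ge2$, large $d$, and error a small constant times $m$ | Theorem 1 |
| 1 | $\mathrm e$ | $d$ numbers and $m$ fixed weights | Theorem 3 |
| 2 | $1+\varepsilon$, with probability $1-\delta$ | $O((m+d)\varepsilon^{-5}\log\frac1\delta)$ numbers | Theorem 4 |

Theorem 2 is a companion to the first row that assumes nothing about sensitivity. It gives a bound of $\Omega(\min\{md,m^2\mu^2\}/D^2)$ bits for one-pass mechanisms that satisfy $\mu$-Gaussian differential privacy and reproduce the usual Gaussian mechanism exactly on graphs of maximum degree $D\ge2$.

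**Technical contribution: forcing a late choice.** We build a small graph on which every extension of stretch 1 acts as a selector. It receives two vectors and must output one of them, and the choice is determined by gradients that arrive later. With $k$ copies, an algorithm must remember $k$ vectors.

This argument fails at constant stretch. The extension may then deviate by $\Omega(k)$, while the selected random vectors sum to only about $\sqrt k$. We therefore hide the selectors among many bounded-degree copies whose gradients share an unknown mean. A fingerprinting argument shows that even a crude estimate of the sum gives the bounded-degree copies nearly full weight on average. A small memory, in contrast, gives almost no weight to the vector chosen by a selector. The two kinds of copies are only $t$ node deletions apart, which bounds the stretch from below.

**Technical contribution: weights from a sketch.** Our two-pass algorithm keeps a few random projections of each gradient and uses them to compute one scalar weight per edge. The second pass is a weighted sum. The number of graph problems solved does not depend on $d$.

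### B. Definitions

We use Gaussian differential privacy [6]. Two distributions are *$\mu$-close* if one randomized map produces them from $N(0,1)$ and $N(\mu,1)$, respectively. A mechanism is *$\mu$-GDP* if its outputs on neighboring inputs are $\mu$-close.

We need two facts from [6]. Adding $N(0,(L/\mu)^2I)$ to a function of $\ell_2$ sensitivity $L$ is $\mu$-GDP. On inputs at distance $j$, the outputs $Q,Q'$ of a $\mu$-GDP mechanism are $j\mu$-close. By data processing, the second fact gives

$$\mathrm{KL}(Q\,\|\,Q')\le (j\mu)^2/2. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $x_+=\max\{x,0\}$.

### C. Streaming Aggregation for Network-Structured Data

An *input* $G$ is a simple graph with at most $m$ edges, an ordering of the edges, and a gradient $g_e\in\mathbb R^d$ with $\|g_e\|\le1$ on each edge. Its neighbor $G-v$ is obtained by deleting the node $v$ and its edges, keeping the order of the rest. An input is *$D$-bounded* if its maximum degree is at most $D$.

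An algorithm has free access at all times to the graph, the ordering and its random coins. In each *pass*, it reads the gradients in order. It uses *$S$ bits* if the state it keeps after each gradient takes at most $2^S$ values. Computation is unrestricted.

**Definition 1.** An algorithm $A$ has *error* $\mathcal E$ if $\|A(G)-\sum_e g_e\|_{L^2}\le\mathcal E$ for every $D$-bounded $G$. It has *stretch* $s$ if

$$\|A(G)-A(G-v)\|_{L^2}\le sD$$

for every $G$ and $v$, where both runs use the same coins.

A Lipschitz extension is the deterministic case with error 0. The mean-square definition also covers sensitivity bounds that fail with probability $o(1/m^2)$, since outputs can be projected onto the ball of radius $m$.

### D. Related Work

**Node-private training.** Ganesh et al. [7] studied training on shared examples with the graph treated as public. Aden-Ali et al. [8] gave a fast scalar Lipschitz extension, and [5] applies a signed version of it to each coordinate of a Kashin representation. The stretch certified in [5] is the Kashin constant $K$.

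That paper states that $K$ can be made arbitrarily close to 1. In high dimension, a classical averaging argument rules this out. If a tight frame $U\in\mathbb R^{d\times d'}$ represents every vector exactly with constant $K$, then $\|y\|\le K\|U^\top y\|_1/\sqrt{d'}$ for all $y$. Averaging over a standard Gaussian $y$ gives $\sqrt{d-1}\le K\sqrt{2d/\pi}$, so $K\ge\sqrt{\pi/2}-o(1)\approx1.25$. Theorem 1 therefore concerns the regime that [5] aims for, which lies below the constant it certifies. Theorem 4 reaches that regime, at the price of a failure probability.

The work [8] also gives a randomized projection onto a somewhat larger degree bound, to be composed with any private algorithm for bounded-degree graphs. Theorem 1 is about sensitivity and does not restrict mechanisms analyzed in that way.

**Extensions and projections.** Raskhodnikova and Smith [9] used four mutually adjacent nodes of degree $D+1$ to show that some vector-valued functions have no extension of stretch 1. Our gadget is a blow-up of that graph, put to a different use. They also introduced the quadratic regularization of flows that underlies our Lemma 4. The stability of greedy degrees is due to Day, Li and Lyu [10]. Jain, Smith and Wagaman [11] bound the number of edges that greedy projections change, in terms of the number of high-degree nodes. The bound in Theorem 3 does not depend on that number.

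**Memory and privacy.** Epasto, Lyu and Manurangsi [12] prove space lower bounds for user-level privacy that come from having to track over-active users. In our model the graph is given for free, so the cost comes from the gradients and grows with $d$.

**Techniques.** The last step of our lower bounds resembles the one-way lower bound for indexing [13]. Fingerprinting comes from [14], [15], and we use a Beta prior as in [16]. Computing per-example weights in one pass and a weighted gradient in a second is known for ordinary clipping [17], including with random projections [18]. Encoding a vector by its side of a random hyperplane is familiar from local privacy [19].

## II. Lower Bounds

This section proves the following two theorems.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $D\ge2$, $0<\gamma<1$, $m\ge3D^2$ and $d\ge1/(c\gamma)$. Every one-pass algorithm with stretch at most $s_D-\gamma$ and error at most $c\gamma^2m$ uses at least $c\gamma^4\,md/D^2$ bits.

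**Theorem 2.** Let $D,d\ge2$ and $m\ge3D^2$. Suppose that a one-pass algorithm is $\mu$-GDP, and that on every $D$-bounded input its output has distribution $N(\sum_eg_e,(D/\mu)^2I)$. Then it uses $\Omega(\min\{md,\,m^2\mu^2\}/D^2)$ bits. This holds even if gradients are restricted to a fixed set of $2^{d-1}+3$ vectors.

Both proofs use only graphs of maximum degree at most $3D/2$.

For fixed $D$, constant stretch in $(1,s_D)$ and error $\tau m$ with $\tau$ a small constant, Theorem 1 is tight. Round each gradient to a $\tau$-net of the unit ball, which takes $O(d\log(1/\tau))$ bits. Then run the algorithm of Theorem 4 on the stored vectors.

### A. The Selector Gadget

Fix a unit vector $\mathbf c\in\mathbb R^d$. Put $n=d-1$ and identify $\mathbf c^\perp$ with $\mathbb R^n$.

The gadget has $4t$ *core* nodes, divided into four parts $P_{a,\sigma}$ of size $t$, where $a,\sigma\in\{\pm1\}$. Core nodes in different parts are adjacent. If $D$ is odd, each core node also has one pendant edge. For $D=2$ the gadget is $K_4$.

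The $t^2$ edges between $P_{a,+}$ and $P_{a,-}$ are the *payload edges* of side $a$. All other edges are *control edges*. Each core node has $t$ payload edges and $D$ control edges.

The gradients are determined by unit vectors $p^+,p^-\in\mathbf c^\perp$ and a bit $b\in\{\pm1\}$:

- payload edges of side $a$ carry $p^a$;
- control edges incident to $P_{-b,\sigma}$ carry $\sigma\mathbf c$;
- any remaining control edges carry 0.

This is well defined because each control edge has at most one endpoint on side $-b$.

To *resolve* the gadget with sign $\sigma$, delete the $t$ nodes of $P_{-b,\sigma}$. Every other core node loses $t$ edges, so the result is $D$-bounded. Its gradients sum to

$$t^2p^{\,b}-\sigma tD\,\mathbf c. \tag{2}$$

The two resolutions have sums exactly $2tD$ apart, and the intact gadget is $t$ deletions from each. An extension of stretch 1 must therefore output their midpoint, $t^2p^{\,b}$.

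A gadget has at most $10t^2$ edges. Our inputs consist of as many disjoint gadgets as fit into $m$ edges. Their number $k$ satisfies

$$k\ge \frac{m}{20t^2}\ge\frac{m}{5D^2}.$$

We fix an order in which all payload edges precede all control edges. Throughout, $M$ denotes the algorithm's state after the last payload edge.

We use the following standard bound on how much a short state can reveal.

**Lemma 1.** Let $\xi_1,\dots,\xi_k$ be independent, each distributed as $N(0,I_n/n)$ or uniformly on $\{\pm n^{-1/2}\}^n$. Let $W$ be independent of them, and let $M$ take at most $2^S$ values. Then the vectors $\bar\xi_i=\mathbb E[\xi_i\mid W,M]$ satisfy $\sum_i\mathbb E\|\bar\xi_i\|^2\le2S/n$.

*Proof.* Fix $W$ and write $\xi=(\xi_1,\dots,\xi_k)$. Consider a value of $M$ that has probability $\rho$, and let $x$ be the mean of $\xi$ given that value. By Jensen's inequality and the subgaussian bound,

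$$\exp(n\|x\|^2)\le\mathbb E[\exp(n\langle x,\xi\rangle)\mid M]\le\rho^{-1}\exp(n\|x\|^2/2).$$

Hence $\|x\|^2\le(2/n)\ln(1/\rho)$. Average over $M$, whose entropy is at most $S\ln2$. ∎

### B. Exact Gaussian Mechanisms

*Proof of Theorem 2.* Give gadget $i$ an independent uniform bit $b_i$ and payloads $p_i^a=a\xi_i$, where the $\xi_i$ are independent and uniform on $\{\pm n^{-1/2}\}^n$. Let $Y$ be the output when all gadgets are intact, and put $P=t^2\sum_ib_i\xi_i$.

Fix $b$ and $\xi$, and let $Q$ be the law of $Y$. For $\sigma\in\{-1,0,1\}$, put

$$Q_\sigma=N\big(P-\sigma ktD\,\mathbf c,\ (D/\mu)^2I\big).$$

By (2), resolving every gadget with sign $\sigma=\pm1$ gives the output law $Q_\sigma$. This takes $kt$ deletions, so (1) gives $\mathrm{KL}(Q\|Q_{\pm1})\le(kt\mu)^2/2$. The Gaussian densities satisfy, pointwise,

$$\tfrac12\ln\frac{dQ_0}{dQ_{1}}+\tfrac12\ln\frac{dQ_0}{dQ_{-1}}=\frac{(kt\mu)^2}{2}.$$

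Therefore

$$\mathrm{KL}(Q\|Q_0)=\tfrac12\mathrm{KL}(Q\|Q_{1})+\tfrac12\mathrm{KL}(Q\|Q_{-1})-\frac{(kt\mu)^2}{2}\le0,$$

and $Q=Q_0$.

Now let $b$ and $\xi$ be random, and let $W$ be the coins. The output is a function of $(W,M,b)$, and $b$ is independent of $(\xi,W,M)$. By Cauchy–Schwarz and Lemma 1,

$$t^2k=\mathbb E\Big\langle Y,\sum_ib_i\xi_i\Big\rangle=\mathbb E\Big\langle Y,\sum_ib_i\bar\xi_i\Big\rangle\le\sqrt{t^4k+\frac{dD^2}{\mu^2}}\;\sqrt{\frac{2S}{n}}.$$

So $S\ge\frac n4\min\{k,\ t^4k^2\mu^2/(dD^2)\}$. Substituting $n\ge d/2$ and $kt^2\ge m/20$ proves the theorem. ∎

### C. Constant Stretch

We now prove Theorem 1. Let $\alpha=c_0\gamma$, where $c_0\le1/2$ is a small absolute constant chosen at the end. The $O(\cdot)$ notation hides absolute constants that do not depend on $c_0$.

By taking $c$ small in terms of $c_0$, we may assume that $n\ge1/\alpha$ and that the error is at most $\alpha^2m$. Let $s\le s_D-\gamma$ be the stretch, and suppose for a contradiction that

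$$S\le\alpha^4kn/2. \tag{3}$$

**The hard distribution.** Draw the following three groups of variables independently:

- independent vectors $\theta,\eta_1,\dots,\eta_k,\xi_1,\dots,\xi_k\sim N(0,I_n/n)$;
- independent uniform bits $b_1,\dots,b_k\in\{\pm1\}$;
- a bias $\beta$ with $\frac{1+\beta}2\sim\mathrm{Beta}(\frac1{2\alpha},\frac1{2\alpha})$, and signs $\sigma_1,\dots,\sigma_k$ that, given $\beta$, are independent with mean $\beta$.

Gadget $i$ has bit $b_i$ and payloads

$$p_i^a=\frac{z_i^a}{\|z_i^a\|},\qquad z_i^a=\alpha\theta+\alpha\eta_i+a\xi_i.$$

Put $\zeta_i=\alpha\eta_i+b_i\xi_i$. The selected payload $p_i=p_i^{b_i}$ is then the normalization of $z_i=\alpha\theta+\zeta_i$.

For $U\subseteq[k]$, let $Y_U$ be the output when the gadgets in $U$ are intact and every other gadget $i$ is resolved with sign $\sigma_i$. All runs use the same coins. For $j\in U$, let $Y_U^{-j}$ be the output after also deleting the core of gadget $j$. By the triangle inequality,

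$$\|Y_U-Y_U^{-j}\|_{L^2}\le\Lambda:=4tsD=O(t^2). \tag{4}$$

The vector $Y_U^{-j}$ does not depend on $\eta_j$, $\xi_j$ or $b_j$. In particular,

$$|\mathbb E\langle Y_U,\eta_j\rangle|=|\mathbb E\langle Y_U-Y_U^{-j},\eta_j\rangle|\le\Lambda\qquad(j\in U). \tag{5}$$

Let $h=\lfloor\alpha^2k\rfloor$, so that $k-h\ge k/2$. We measure the influence of gadget $i$ by correlating the output with $(\beta-\sigma_i)\mathbf c$ and with $\zeta_i$.

**Lemma 2 (intact gadgets).** If $|U|=h+1$ and $i$ is uniform in $U$, then

$$\mathbb E[(\beta-\sigma_i)\langle Y_U,\mathbf c\rangle]=0\qquad\text{and}\qquad\mathbb E\langle Y_U,\zeta_i\rangle\le2\alpha\Lambda.$$

*Proof.* For $j\in U$, the input does not depend on $\sigma_j$, whose mean given all the other variables is $\beta$. This proves the first claim.

Let $W$ consist of the coins and $(b_j,\sigma_j)_{j\notin U}$. It determines the graph and is independent of $(\xi_j)_{j\in U}$. The bits $(b_j)_{j\in U}$ affect only control gradients, so they are independent of $(\xi,W,M)$. Together with $W$ and $M$, they determine $Y_U$.

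Put $\bar\xi_j=\mathbb E[\xi_j\mid W,M]$. For $j\in U$,

$$\mathbb E\langle Y_U,b_j\xi_j\rangle=\mathbb E\langle Y_U,b_j\bar\xi_j\rangle=\mathbb E\langle Y_U-Y_U^{-j},b_j\bar\xi_j\rangle\le\Lambda\|\bar\xi_j\|_{L^2}.$$

The second equality holds because $b_j$ is independent of the pair $(Y_U^{-j},\bar\xi_j)$. By Lemma 1 and (3), the average of $\|\bar\xi_j\|_{L^2}$ over $j\in U$ is at most $\sqrt{2S/(n(h+1))}\le\alpha$. Adding $\alpha$ times (5) proves the second claim. ∎

The next lemma does not use the memory bound.

**Lemma 3 (resolved gadgets).** If $|U|=h$ and $i$ is uniform in $[k]\setminus U$, then

$$\mathbb E[(\beta-\sigma_i)\langle Y_U,\mathbf c\rangle]\ge tD-O(\alpha t^2)\qquad\text{and}\qquad\mathbb E\langle Y_U,\zeta_i\rangle\ge t^2-O(\alpha t^2).$$

*Proof.* Write $Y_U=T+R$, where

$$T=\sum_{j\notin U}\big(t^2p_j-\sigma_jtD\,\mathbf c\big).$$

Deleting the cores of the gadgets in $U$ leaves a $D$-bounded input whose gradients sum to $T$. Hence

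$$\|R\|_{L^2}\le\alpha^2m+h\Lambda=O(\alpha^2kt^2). \tag{6}$$

*The contribution of $T$.* Only the $i$th term of $T$ contributes to either correlation. Since $\mathbb E\beta^2=\alpha/(1+\alpha)$,

$$\mathbb E[(\beta-\sigma_i)\langle T,\mathbf c\rangle]=tD(1-\mathbb E\beta^2)\ge tD(1-\alpha).$$

Since $\mathbb E[\zeta_i\mid z_i]=\frac{1+\alpha^2}{1+2\alpha^2}z_i$,

$$\mathbb E\langle T,\zeta_i\rangle=t^2\,\frac{1+\alpha^2}{\sqrt{1+2\alpha^2}}\,\mathbb E\|\xi_i\|\ge t^2\sqrt{1-1/n}\ge t^2(1-\alpha).$$

Here we used $\operatorname{Var}\|\xi_i\|\le1/n$, from the Gaussian Poincaré inequality. It remains to show that $R$ contributes $O(\alpha t^2)$ to each correlation.

*The signs.* The posterior mean of $\beta$ given $(\sigma_j)_{j\notin U}$ is $\sum_{j\notin U}\sigma_j/(k-h+1/\alpha)$. Thus

$$\Big|\mathbb E\Big[\sum_{j\notin U}(\beta-\sigma_j)\ \Big|\ (\sigma_j)_{j\notin U}\Big]\Big|=\frac{1/\alpha}{k-h+1/\alpha}\Big|\sum_{j\notin U}\sigma_j\Big|\le\frac1\alpha.$$

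Given these signs, $R$ is independent of $\beta$. By (6),

$$|\mathbb E[(\beta-\sigma_i)\langle R,\mathbf c\rangle]|\le\frac{\|R\|_{L^2}}{\alpha(k-h)}=O(\alpha t^2).$$

*The payloads.* Condition on the bits, the signs and the coins. A resolved gadget contains only its selected payload. So $R$ is a function of the jointly Gaussian vectors

$$\alpha\theta+\zeta_j\ \ (j\notin U),\qquad\theta+\eta_j\ \ (j\in U),\qquad\xi_j\ \ (j\in U).$$

Each of these is uncorrelated with

$$Z=\theta-\sum_{j\in U}\eta_j-\frac{\alpha}{1+\alpha^2}\sum_{j\notin U}\zeta_j.$$

Indeed, $\zeta_j$ has covariance $(1+\alpha^2)I_n/n$, so the three cross-covariances are $\alpha-\alpha$, $1-1$ and $0$ times $I_n/n$. Hence $Z$ is independent of $R$, and $\mathbb E\langle R,Z\rangle=0$. That is,

$$\frac{\alpha}{1+\alpha^2}\sum_{j\notin U}\mathbb E\langle R,\zeta_j\rangle=\mathbb E\langle R,\theta\rangle-\sum_{j\in U}\mathbb E\langle R,\eta_j\rangle.$$

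For $j\in U$, the vector $T$ is independent of $\eta_j$, so (5) also holds with $R$ in place of $Y_U$. The right side is therefore at most $\|R\|_{L^2}+h\Lambda=O(\alpha^2kt^2)$ in absolute value. Dividing by $\alpha(k-h)/(1+\alpha^2)$ gives $|\mathbb E\langle R,\zeta_i\rangle|=O(\alpha t^2)$. ∎

*Proof of Theorem 1.* Choose $U$ uniformly among the sets of size $h$, and $i$ uniformly outside $U$. Given $U\cup\{i\}$, the index $i$ is uniform in that set, so both lemmas apply.

Put $\Delta=Y_U-Y_{U\cup\{i\}}$. The two inputs differ by $t$ deletions, so $\|\Delta\|_{L^2}\le stD$.

Write $\Delta=\Delta_0\mathbf c+\Delta_\perp$ with $\Delta_\perp\perp\mathbf c$. We have $\|\beta-\sigma_i\|_{L^2}\le1$ and $\|\zeta_i\|_{L^2}=\sqrt{1+\alpha^2}$. Subtracting Lemma 2 from Lemma 3 and applying Cauchy–Schwarz gives

$$\|\Delta_0\|_{L^2}\ge tD-O(\alpha t^2),\qquad\|\Delta_\perp\|_{L^2}\ge t^2-O(\alpha t^2).$$

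Therefore $stD\ge\sqrt{t^2D^2+t^4}-O(\alpha t^2)$, which gives $s\ge s_D-O(\alpha)$. For small enough $c_0$, this contradicts $s\le s_D-\gamma$. So (3) is false, and $S=\Omega(\alpha^4md/D^2)$. ∎

**Remark on the order.** The proofs need only $k$ disjoint gadgets whose payload edges come before a common point of the stream and whose control edges come after it. Suppose that node pairs receive independent uniform arrival times in $[0,1]$. A given gadget is then split correctly at time $1/2$ with probability at least $2^{-10t^2}$. So for fixed $D$, both theorems also hold for almost every fixed ordering of the pairs of $Cm$ nodes, where $C$ depends on $D$.

## III. Algorithms

This section shows that a larger constant stretch or a second pass removes the need to store the gradients. The second algorithm uses the first. We count memory in real numbers and discuss precision at the end.

### A. Projecting Once

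We run the greedy projection of [10] with a larger degree bound and keep only the degrees that it produces. Put

$$B=\lceil\mathrm eD\rceil,\qquad H=\sum_{i=D}^{B-1}\frac1i,\qquad\phi(j)=\min\Big\{1,\ \frac1H\sum_{i=j}^{B-1}\frac1i\Big\}\quad(1\le j\le B),$$

and $\phi(0)=1$.

**Algorithm 1: Fixed weights**

1. Scan the edges in order. Accept an edge if both endpoints have fewer than $B$ accepted edges. Let $a_u$ be the final number of accepted edges at $u$.
2. Give every edge $e=\{u,u'\}$ the weight $w_e=\min\{\phi(a_u),\phi(a_{u'})\}$.
3. In one pass over the gradients, compute $\sum_ew_eg_e$.

The first two steps do not read the gradients, so they are run once for the whole of training.

**Theorem 3.** Let $D\ge1$. On a $D$-bounded graph, all weights equal 1. For every $G$ and $v$, we have $\|w(G)-w(G-v)\|_1\le\mathrm eD$, where absent edges have weight 0. Hence Algorithm 1 has error 0 and stretch $\mathrm e$.

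*Proof.* See Appendix A. ∎

For even $D$, weights that depend only on the graph cannot have error 0 and stretch below $3/2$. Each of the gadget's $6t^2$ edges survives exactly two of the four deletions of a part. So any weight vector is at $\ell_1$ distance at least $3t^2=\frac32tD$ from the indicator of one of the four remaining edge sets. Gradients $\pm\mathbf c$ with matching signs attain this distance.

### B. Two Passes

Fix $0<\varepsilon\le1/10$, and let $\psi(x)=(1-\frac{x}{1+\varepsilon})_+^{1+\varepsilon}$ for $x\ge0$. For capacities $q\in[0,1]^E$, define

$$\Phi_G(q)=\min_{y\in[0,\infty)^V}\ D\sum_{u}\Big(y_u+\frac\varepsilon2y_u^2\Big)+\sum_{e=\{u,u'\}}q_e\,\psi(y_u+y_{u'}). \tag{7}$$

This is a smoothed dual of the fractional degree-bounded subgraph problem. The objective is strongly convex, so its minimizer $y$ is unique. Write $\psi_e=\psi(y_u+y_{u'})$. By the envelope theorem, $\Phi_G$ is continuously differentiable, with $\partial\Phi_G/\partial q_e=\psi_e$.

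**Lemma 4.** For all $G$, $v$ and $q$, the following hold.

1. If $G$ is $D$-bounded, then $\psi_e=1$ for every edge.
2. $0\le\Phi_G(q)-\Phi_{G-v}(q)\le(1+2\varepsilon)D$.
3. $\sum_eq_e|\psi_e(G)-\psi_e(G-v)|\le9D/\varepsilon$, where absent edges have $\psi_e=0$.

*Proof.* See Appendix B. ∎

The capacity of an edge will be a soft indicator of the side of a random hyperplane on which its gradient lies. Let

$$\chi(z)=\frac1{1+\exp(-z/\sqrt\varepsilon)},\qquad\kappa=\mathbb E_{Z\sim N(0,1)}\,\chi'(Z).$$

Pad each gradient to the unit vector $\hat g_e=(g_e,\sqrt{1-\|g_e\|^2})$.

**Algorithm 2: Sketched weights**

1. Compute $w$ as in Algorithm 1. Draw independent $\omega_1,\dots,\omega_r\sim N(0,I_{d+1})$.
2. *First pass.* For every $e$ and $j$, store $q_e^j=\chi(\langle\omega_j,\hat g_e\rangle)$.
3. For each $j$, solve (7) with capacities $q^j$ to obtain $\psi^j_e$. Put $\rho_e^j=q_e^j(1-q_e^j)/(\kappa\sqrt\varepsilon)$.
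4. Set $\lambda_e=\frac1r\sum_j\big[\rho_e^j\psi_e^j+(1-\rho_e^j)w_e\big]$.
5. *Second pass.* Output $\sum_e\lambda_eg_e$.

The algorithm stores $O(r(m+d))$ numbers. It performs $O(rmd)$ operations and solves $r$ convex programs whose size does not depend on $d$.

### C. Privacy Analysis

**Theorem 4.** Let $D\ge1$, $0<\varepsilon\le1/10$, $0<\delta\le1/2$ and $r\ge900\,\varepsilon^{-5}(1+\sqrt{2\ln(1/\delta)})^2$. Algorithm 2 has error 0 and stretch $1+6\varepsilon$. Moreover, for each $G$ and $v$, its outputs on $G$ and $G-v$ are within $(1+6\varepsilon)D$ of each other with probability at least $1-\delta$.

*Proof.* On a $D$-bounded graph, $\psi_e^j=w_e=1$. So $\lambda_e=1$ and the output is the exact sum.

The function $\chi'=\chi(1-\chi)/\sqrt\varepsilon$ is a centered probability density with variance $\pi^2\varepsilon/3$. The standard Gaussian density is at least $(1-z^2/2)/\sqrt{2\pi}$. Hence

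$$\kappa\ge\frac{1-2\varepsilon}{\sqrt{2\pi}}\ge\frac1{3.2}.$$

Consider one sample $\omega$ and drop the index $j$. We have $\rho_e=\chi'(\langle\omega,\hat g_e\rangle)/\kappa$. By the chain rule, the sample's contribution in the padded space is

$$X_G(\omega):=\sum_e\big[\rho_e\psi_e+(1-\rho_e)w_e\big]\hat g_e=\frac1\kappa\nabla_\omega\Phi_G(q(\omega))+\sum_e(1-\rho_e)w_e\hat g_e.$$

Let $X=X_G-X_{G-v}$. The difference between the two outputs is a coordinate projection of the average $\bar X$ of $r$ independent copies of $X$.

*The mean of $X$.* Each $\hat g_e$ is a unit vector, so $\mathbb E\rho_e=1$ and the last sum above has mean zero. Put $f(\omega)=\Phi_G(q(\omega))-\Phi_{G-v}(q(\omega))$. By Lemma 4(2), $f$ takes values in $[0,(1+2\varepsilon)D]$. For every unit vector $x$, Gaussian integration by parts gives

$$\langle\mathbb EX,x\rangle=\frac{\mathbb E[\langle\omega,x\rangle f(\omega)]}{\kappa}\le\frac{(1+2\varepsilon)D}{\kappa\sqrt{2\pi}}\le\frac{1+2\varepsilon}{1-2\varepsilon}D\le(1+5\varepsilon)D.$$

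*The size of $X$.* We have $0\le\rho_e\le3.2\,q_e/\sqrt\varepsilon$ and $|1-\rho_e|\le1/\sqrt\varepsilon$. By Lemma 4(3) and Theorem 3,

$$\|X\|\le\frac{3.2}{\sqrt\varepsilon}\cdot\frac{9D}{\varepsilon}+\frac{\mathrm eD}{\sqrt\varepsilon}\le L:=30D\varepsilon^{-3/2}.$$

Hence $\|\bar X-\mathbb EX\|_{L^2}\le L/\sqrt r\le\varepsilon D$, which proves the bound on the stretch. By McDiarmid's inequality, with probability at least $1-\delta$,

$$\|\bar X-\mathbb EX\|\le\frac{L\,(1+\sqrt{2\ln(1/\delta)})}{\sqrt r}\le\varepsilon D.$$

This proves the last claim. ∎

Add Gaussian noise of standard deviation $(1+6\varepsilon)D/\mu$ to each output coordinate. For any two neighbors, the noisy outputs are $\mu$-close given the $\omega_j$, except on an event of probability at most $\delta$. So they are within total variation distance $\delta$ of a $\mu$-close pair. Algorithm 1 with noise $\mathrm eD/\mu$ is $\mu$-GDP with no exceptional event.

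**Precision.** By strong convexity, changing $q$ to $q'$ moves the minimizer of (7) by at most $2\|q-q'\|_1/(\varepsilon D)$. The output is therefore $\mathrm{poly}(m/\varepsilon)$-Lipschitz in the stored capacities. In both algorithms, logarithmically many bits per number suffice to perturb the output by only an inverse-polynomial amount.

## IV. Discussion

The mismatch between rows and columns observed in [5] is not specific to Kashin representations. Near stretch 1, the weight owed to a gradient can depend on gradients that have not yet arrived. For fixed $D\ge2$, a one-pass algorithm must then keep $\Omega(md)$ bits. A short sketch is enough to determine the weights, which is why evaluating each gradient twice removes the cost.

Our results have several limitations. The lower bounds do not cover an algorithm that chooses the order after seeing the graph. Such an algorithm could process our gadgets one at a time, and we do not know whether it can succeed on all graphs. The bounds also exclude $D=1$ and lose a factor of $D^2$. Outside the sensitivity framework, Theorem 2 treats only the exact noise level. Finally, Algorithm 2 has a failure probability and large constants, and we have not evaluated it experimentally.

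Two questions remain. For even $D$, the stretch at which one-pass memory falls below $\Omega(md)$ lies between $\sqrt5/2$ and $\mathrm e$; what is it? Can a deterministic algorithm with a constant number of passes achieve stretch $1+\varepsilon$ with $o(md)$ bits?

## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[2] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS, 2013.

[3] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC, 2013.

[4] S. Chen, S. Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. SIGMOD, 2013.

[5] C. Bobocea, A. Smith. Fully node-private gradient descent. arXiv:2611.38585, 2026.

[6] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. Royal Statistical Society B, 2022.

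[7] A. Ganesh, R. McKenna, B. McMahan, A. Smith, F. Wu. It's my data too: private ML for datasets with multi-user training examples. 2025.

[8] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[9] S. Raskhodnikova, A. Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912, 2015.

[10] W.-Y. Day, N. Li, M. Lyu. Publishing graph degree distribution with node differential privacy. SIGMOD, 2016.

[11] P. Jain, A. Smith, C. Wagaman. Time-aware projections: truly node-private graph statistics under continual observation. arXiv:2403.04630, 2024.

[12] A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

[13] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.

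[14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[16] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[17] J. Lee, D. Kifer. Scaling up differentially private deep learning with fast per-example gradient clipping. PoPETs, 2021.

[18] Z. Bu, S. Gopi, J. Kulkarni, Y. T. Lee, J. H. Shen, U. Tantipongpipat. Fast and memory efficient differentially private-SGD via JL projections. NeurIPS, 2021.

[19] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. J. American Statistical Association, 2018.
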